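# Discretized Alpha-Fair Water Filling Can Need $M^{\alpha+1-o(1)}$ Updates in Every Order When $\alpha>1$

Claude

*Autonomous unpublished manuscript*

***Abstract*—WFRA, due to Aryafar and Keshavarz-Haddad, is a distributed water filling algorithm for α-fair throughput aggregation in multi-RAT networks. Its speed is measured under a discretization policy that discards updates smaller than ε. For α > 1, the published upper bound grows as $M^{\alpha+1}$ with the number $M$ of base stations (BSs).**

**We show that no choice of update order can lower this exponent. For fixed α > 1 and fixed ε with 1/ε an integer, we construct unit-weight networks and initial allocations from which every execution needs $M^{\alpha+1-o(1)}$ steps. The number of clients and the ratio of PHY rates are only $M^{o(1)}$. For such networks we prove a matching upper bound under sequential updates. When α grows, the construction forces $2^{\alpha}$ steps on networks whose size and rate ratio are polynomial in α.**

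## I. Introduction

A client with several radio access technologies (RATs) can receive traffic from several BSs at once. Coordinating these BSs over the backhaul is slow, so it is attractive to let each one divide its airtime on its own. WFRA [1] does this for the α-fair objective [2]: a BS reads its clients' total throughputs and reallocates its airtime by water filling.

WFRA settles within a few iterations in the simulations of [1], but its worst-case guarantee is much weaker. For $\alpha>1$, $N$ clients, $M$ BSs, rate ratio $\rho=R_{\max}/R_{\min}$ and discretization factor $\epsilon$, Theorem 4 of [1] states the bound

$$\frac{1}{(\alpha-1)\alpha\epsilon}\cdot\frac{M^{\alpha+1}}{N}\cdot\rho^{\alpha}. \tag{1}$$

The factor $M^{\alpha+1}$ arises from dividing the whole range of the objective by its smallest increment, so one might expect it to be very loose. One might also expect a random or greedy update order to avoid it. We show that both expectations fail in the worst case.

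### A. Related Work

Water filling for proportionally fair aggregation appears in [3] and [4]. For that case ($\alpha=1$), [4] gives a bound of $O(NM^2\log(MN)/\epsilon^2)$ steps. The closest work is [1], which calls its bounds tight but gives no lower bound. We know of no earlier superpolynomial lower bound for WFRA.

Other algorithms avoid an exponential dependence on $\alpha$. Marašević, Stein, and Zussman [5] approximate the objective of α-fair packing problems in a number of distributed rounds that is polynomial in $\alpha$ for $\alpha>1$.

Exponential running time under every update order is known for local max-cut [6], [7]. We borrow the recursive pattern of Michel and Scott [7], in which each stage runs the next one an odd number of times and waits for it to finish. Those examples have a discrete objective and exponentially large weights. Our objective is concave, and our rates remain polynomially bounded.

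Chazelle [8] proves exponential lower bounds on the number of steps of averaging systems, with adversarially chosen interactions and an exponentially small threshold. Our threshold can be a constant, and the order is arbitrary.

### B. Research Contributions

The lower bounds below assume that $1/\epsilon$ is an integer, as for the value $\epsilon=0.05$ used in [1]. They start from an allocation that we specify. All weights equal 1, and $\alpha>1$.

- **A Lower Bound for Every Order.** We build networks in which the discretization policy forces a long sequence of updates [Theorem 2]. The bound covers cyclic, random, greedy, centrally planned, and concurrent schedules. Some clients can be left with zero throughput for as long as the bound lasts [Proposition 1].
- **The Exact Exponent.** We prove an upper bound for sequential updates [Theorem 1]. For fixed $\alpha$ and $\epsilon$, and $N,\rho=M^{o(1)}$, the worst-case convergence time is therefore $M^{\alpha+1\pm o(1)}$, under the best order and the worst order alike. A constant rate ratio suffices for any exponent below $\alpha+1$ [Corollary 1].
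- **Exponential Time.** For fixed $\epsilon$ and $\alpha\ge2$, there are networks with $N,M,\rho\le\alpha^{O(1)}$ on which every execution takes at least $2^\alpha$ steps [Corollary 1].

Section II gives the model and the upper bound. Section III constructs a slow linear system of tokens. Section IV realizes it as a wireless network and derives the lower bounds. Section V concludes.

## II. System Model

### A. Network Model and Algorithm

Client $i$ has PHY rate $R_{i,j}\ge0$ to BS $j$ and receives a fraction $\lambda_{i,j}$ of its time, with $\sum_i\lambda_{i,j}\le1$. Its throughput is $r_i=\sum_j\lambda_{i,j}R_{i,j}$. The objective is to maximize $\sum_i r_i^{1-\alpha}/(1-\alpha)$. We write $\rho$ for the ratio of the largest to the smallest non-zero rate, and $d\le M$ for the largest number of BSs connected to one client.

Let $r_i'$ be the throughput of client $i$ from all BSs other than $j$. Water filling at $j$ [1, Theorem 1] gives its clients the fractions

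$$\lambda_{i,j}^{+}=\max\{0,\ \theta_jR_{i,j}^{1/\alpha}-r_i'\}/R_{i,j}, \tag{2}$$

where $\theta_j$ is the unique level at which they sum to 1.

**Definition 1** *A BS $j$ is **eligible** if (2) increases by at least $\epsilon$ the time fraction of its client with the smallest $r_i/R_{i,j}^{1/\alpha}$. Ties may be broken in any way. In each **step** of an execution, a non-empty set of eligible BSs apply (2) to the current state. The execution ends when no BS is eligible. It is **sequential** if every step involves one BS.*

This is the discretization policy of [1]. Definition 2 there omits the exponent $1/\alpha$. We include it, as do the algorithm and the proof of Theorem 4 in [1].

### B. An Upper Bound on Convergence Time

Expression (1) cannot hold exactly as printed. Adding a separate BS that shares its time equally among many identical clients drives (1) below 1 without shortening any execution. We therefore prove a bound with the same power of $M$ to compare against.

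**Theorem 1** *For $\alpha>1$, $0<\epsilon\le1$ and unit weights, every sequential execution has at most*

$$\frac{\alpha+1}{\alpha-1}\,N\left(\frac{d\rho}{\epsilon}\right)^{\alpha+1}$$

*steps.*

*Proof:* Scale the rates so that $R_{\min}=1$. Let $\phi(r)=r^{1-\alpha}/(\alpha-1)$ for $r\ge\epsilon$, and extend $\phi$ to $[0,\epsilon]$ by its second-order Taylor polynomial at $\epsilon$. On $[0,d\rho]$,

$$0<\phi\le\epsilon^{1-\alpha}\Big(\frac{\alpha}{\alpha-1}+\frac\alpha2\Big),\qquad \phi''\ge\alpha(d\rho)^{-\alpha-1}.$$

Consider an update at $j$, and let $r_i^+$ be the new throughputs. Some client $i$ gains at least $\epsilon$ of the time, so $\theta_j\ge\epsilon R_{i,j}^{1-1/\alpha}\ge\epsilon$. Every client of $j$ thus has $r_i^+\ge\theta_jR_{i,j}^{1/\alpha}\ge\epsilon$. It follows that $-R_{i,j}\phi'(r_i^+)\le\theta_j^{-\alpha}$, with equality when $\lambda_{i,j}^+>0$. Hence

$$\sum_i\phi'(r_i^+)(r_i-r_i^+)\ge\theta_j^{-\alpha}\Big(1-\sum_i\lambda_{i,j}\Big)\ge0 .$$

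One throughput changes by at least $\epsilon$. By strong convexity, $\sum_i\phi(r_i)$ drops by at least $\frac\alpha2(d\rho)^{-\alpha-1}\epsilon^2$. Dividing the largest possible value of this sum by the drop gives the bound. ■

### C. Groups of Identical Clients

From now on, $k=1/\epsilon$ is an integer. We arrange the clients in *groups* of $k$ and use two kinds of BS.

A *private* BS serves some members of one group, at equal rates and with equal shares. Private BSs can supply any total throughput $p\ge1$ to a group, split evenly among its members:

- If $p\ge k$, give each member $\lfloor p/k\rfloor$ BSs of its own, with a common rate in $[1,2]$.
- If $p<k$, split the group into blocks of between $\lceil k/p\rceil$ and $2\lceil k/p\rceil$ members. Give a block of $t$ members one BS of rate $tp/k\in[1,4]$.

This uses at most $p$ BSs, and at most $1+\epsilon p$ per client.

A *shared* BS $e$ is attached to several groups and has rate $R_{e,v}$ to every member of group $v$. We say that $v$ *holds* $e$ if its members each receive $1/k$ of the time of $e$.

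**Lemma 1** *Suppose that the private BSs are allocated as above and that every shared BS is held by a group. Then no private BS is eligible. For a shared BS $e$, let $r_v'$ be the total throughput of group $v$ from the other BSs. Then $e$ is eligible if and only if some attached group $v$ that does not hold it satisfies*

$$\frac{r_v'+R_{e,v}}{R_{e,v}^{1/\alpha}}\le\frac{r_w'}{R_{e,w}^{1/\alpha}}\quad\text{for every other attached group }w. \tag{3}$$

*In that case the update hands $e$ to $v$.*

*Proof:* Members of a group have equal throughputs, so (2) treats them equally. Private BSs therefore never change. At a shared BS, each member receives at most $1/k=\epsilon$. A gain of $\epsilon$ thus means that its group goes from none of the time to all of it. By (2), group $v$ receives all the time exactly when (3) holds. If it does, its members had strictly the smallest $r_i/R_{i,e}^{1/\alpha}$ before the update, so the BS is eligible. ■

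Condition (3) involves all attached groups. A group that never holds $e$ can therefore still delay a handover while its own throughput is low. We use this to control the order of updates.

## III. A Slow Token System

We first work with a linear version of (3), in which nodes stand for groups and tokens stand for shared BSs.

A node $v$ has a *mass* $\mu_v>0$. A token $e$ has a *size* $q_e>0$, is attached to several nodes, and is held by one of them. Its *increment* at $v$ is $\Delta_{e,v}=q_e/\mu_v$. The *height* $x_v$ is a constant $a_v$ plus the increments of the tokens that $v$ holds.

The *level* $\ell_{e,v}$ is the height of $v$ computed without $e$, plus a constant *offset* $o_{e,v}$. A move of $e$ to an attached node $v$ that does not hold it has *slack*

$$\min_{w\ne v}\ell_{e,w}-(\ell_{e,v}+\Delta_{e,v}), \tag{4}$$

where $w$ ranges over the nodes attached to $e$.

The system is a chain of $L$ stages, each with two inputs and two outputs. Whenever the high and low inputs of a stage trade places, the stage makes its outputs trade places about $g^{\alpha+1}/20$ times. It does so through an intermediate node, much like a charge pump in an electrical circuit. In Section IV, each further stage will cost only a factor $g$ in the number of BSs.

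### A. The Nodes and Tokens of a Stage

Fix a real number $G\ge80$. Table I lists the parameters. They satisfy $\gamma\le h\le\delta<0.01$, $\ 1/g=1-100\delta$, $\ q\le1/n\le h$, and $m\ge G/40$.

**TABLE I. Main notation**

| | |
|---|---|
| $g=G^{1/(\alpha+1)}$ | $m$: largest odd integer $\le G/20$ |
| $\delta=(1-1/g)/100$ | $h=\delta/g$ |
| $n=\lceil1/h\rceil$ | $J=m(2n+2)$ |
| $q=g^{-\alpha}/n$ | $\kappa=q/(4J)$ |
| $S=1-20\delta$, $\ S'=S+4\delta$ | $\gamma=h\kappa/2$ |

A stage has *inputs* $A,B$ of mass 1, *outputs* $A',B'$ of mass $g^{1-\alpha}$, and a node $Y$ of mass $2g^{-\alpha}$. We write $Q$ for either input, $\bar Q$ for the other input, and $O$ for either output.

There are $J$ *work tokens*. These are the *transfers* $(u,j,O)$ and the *kicks* $(u,Q)$, for $1\le u\le m$ and $1\le j\le n$.

Each work token $e$ has a *gate* node $c_e$ of mass $\kappa$. For each input $Q$, it also has a *flag* node $F_{e,Q}$ and three control tokens, called *main*, *trigger* and *signal*. Each input $Q$ has one more flag $F_{0,Q}$ and a *start* token. All flags have mass $2\delta\kappa$.

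Each token is meant to move between two nodes, its *ends*. Its other attached nodes are *watchers*. Table II specifies the tokens. In each entry, $x$ is the height of the named node computed without that token. The preceding flag, the witness and the constants $x^*$ are defined in Section III-B.

**TABLE II. Tokens of a stage**

| Token | Size | Levels of the ends | Levels of the watchers |
|---|---|---|---|
| transfer $(u,j,O)$ | $q$ | $Y$: $x-\frac{j-1}{2n}$; $\ O$: $x-\frac{n-j}{gn}+3h$ | its gate: $x-1+30\delta$ |
| kick $(u,Q)$ | $10\delta/G$ | $Y$: $x-0.5$; $\ Q$: $x-0.6$ | its gate: $x-1+30\delta$ |
| main $(e,Q)$ | $S\kappa$ | $c_e$: $x$; $\ Q$: $x+2\delta$ | preceding flag: $x+0.5$; $\ \bar Q$: $x-x^*+S+\gamma$ |
| trigger $(e,Q)$ | $4\delta\kappa$ | $c_e$: $x$; $\ Q$: $x-2\delta$ | $F_{e,Q}$: $x+2\delta$ |
| signal $(e,Q)$ | $2\delta\kappa S'$ | $F_{e,Q}$: $x$; $\ Q$: $x-x^*+S'+\gamma$ | $c_e$: $x+0.5$; witness: $x-x^*+S'+\gamma$ |
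| start $(Q)$ | $2\delta\kappa S'$ | $F_{0,Q}$: $x$; $\ Q$: $x-x^*+S'+\gamma$ | $\bar Q$: $x-x^*+S'+\gamma$ |

A transfer has increment $1/(2n)$ at $Y$ and $1/(gn)$ at $O$, both at most $h$. A kick has increment $5h$ at $Y$, and its size is $10hg^{-\alpha}\ge q$.

The tokens with end $Q$ have total size at most $10m\delta/G+2J\kappa\le\delta$. Let the *nominal height* $\hat x_Q$ be the height that $Q$ would have if it held all of them. Then

$$\hat x_Q-\delta\le x_Q\le\hat x_Q, \tag{5}$$

and the same holds when $x_Q$ is computed without one of these tokens.

Stage $s\in\{0,\dots,L-1\}$ is a scaled copy of this description. Its sizes are multiplied by $g^{-\alpha s}$, its masses by $g^{(1-\alpha)s}$, and its heights and offsets by $g^{-s}$. The outputs $A',B'$ of stage $s$ are the inputs $A,B$ of stage $s+1$, and the masses agree.

We analyze each stage in its own unscaled units. By (5), an output lies at most $h$ below its nominal height, and only transfers change that nominal height. For the outputs of the last stage, nominal height means height.

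### B. The Intended Execution

A stage alternates between *phase $A$* and *phase $B$*, with pauses between them. Phase $Q$ begins by moving start $(Q)$ from $Q$ to $F_{0,Q}$. It then performs swaps $u=1,\dots,m$.

In swap $u$, let $V=Q'$ if $u$ is odd and $V=\bar Q'$ if $u$ is even. Let $U$ be the other output. The swap consists of the following work moves:

- (a) kick $(u,\bar Q)$ moves from $Y$ to $\bar Q$;
- (b) transfers $(u,j,U)$ move from $U$ to $Y$, for $j=1,\dots,n$;
- (c) kick $(u,Q)$ moves from $Q$ to $Y$;
- (d) transfers $(u,j,V)$ move from $Y$ to $V$, for $j=n,\dots,1$.

The move of each work token $e$ is carried out in five parts:

1. Main $(e,Q)$ moves from $Q$ to $c_e$.
2. Token $e$ moves. If this is the last work move of a swap and a next stage exists, that stage then runs its whole phase $V$.
3. Signal $(e,Q)$ moves from $Q$ to $F_{e,Q}$.
4. Trigger $(e,Q)$ moves from $Q$ to $c_e$.
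5. Main $(e,\bar Q)$ moves from $c_e$ to $\bar Q$.

In the pause after phase $Q$, the start, signal and trigger tokens of $Q$ are *loose*. A loose token is permitted to move between its ends at any time, except that when $\hat x_Q=0$ it may only move to $Q$. Phase $\bar Q$ is permitted to begin only when $Q$ holds all of these tokens.

**Initial state.** Every stage starts in a pause, with its tokens where phase $B$ would leave them. We choose the constants $a_v$ so that initially

- $x_Y=5h$, every gate has height $4\delta$, and a flag without its token has height 0;
- $\hat x_{A'}=0$ and $\hat x_{B'}=1/g$ in every stage;
- $\hat x_A=1$ and $\hat x_B=0$ in stage 0.

The last two values never change.

The *script* is phase $A$ of stage 0, including all nested phases. The *permitted* moves are the next move of the script and the moves of loose tokens, subject to the two restrictions above. A state is *legal* if permitted moves reach it from the initial state.

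The script is consistent. Since $m$ is odd, phase $Q$ begins with $\bar Q'$ high and ends with $Q'$ high, so the phases of the next stage alternate. Phase $\bar Q$ moves each work token and each main token back to where it was before phase $Q$.

A swap takes $x_Y$ through the values $5h,\ 0,\ 0.5,\ 0.5+5h,\ 5h$. It lowers $\hat x_U$ from $1/g$ to 0, and then raises $\hat x_V$ from 0 to $1/g$. Thus $\hat x_Q=1$ and $\hat x_{\bar Q}=0$ throughout every phase $Q$. In every legal state,

$$0\le\hat x_Q\le1,\qquad 0\le x_Y\le0.55,\qquad -h\le x_O\le1-100\delta. \tag{6}$$

A flag is *down* at height 0 or *up* at height $S'$. A gate is *open* between parts 1 and 5 of its work token, with height $S$ before part 4 and $S'$ after it. At all other times it is *closed*, with height 0 or $4\delta$.

We can now complete Table II.

- The *preceding flag* of main $(e,Q)$ is $F_{e',Q}$, where $e'$ is the work token just before $e$ in phase $Q$. If $e$ is first, it is $F_{0,Q}$.
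- The *witness* of signal $(e,Q)$ is the node that receives $e$ in phase $Q$. If part 2 for $e$ runs the next stage, the witness is $U$ instead.
- For a control token of $Q$ and an attached node, $x^*$ is the value of $x$ when the script moves that token away from $Q$.

Each $x^*$ is the same in every occurrence of phase $Q$. For the inputs and $Y$, this is because a stage has no loose tokens during a phase. For an output that is a witness, it is because at that moment the output holds every next-stage token of which it is an end. By (5), $x^*\in[1-\delta,1]$ at $Q$ and $x^*\le0$ at $\bar Q$.

### C. No Other Execution Is Possible

Call a move *ready* if its slack is at least $\gamma$, and *blocked* if its slack is at most $-\gamma$, in the units of its stage.

**Lemma 2** *In every legal state:*

*(I) Every move that is not permitted is blocked.*

*(II) The next move of the script is ready whenever it is permitted.*

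*(III) If $\hat x_Q=0$, every move of a loose token to $Q$ is ready.*

*Proof:* We treat each type of token in turn, using (5) and (6) throughout.

***Work tokens.*** The levels of both ends lie between $\min\{-0.61,\,-1+100\delta\}$ and 1. The gate has level at least $-1$ and increment at least $q/\kappa\ge4$, so a move to the gate is blocked. A closed gate has level at most $-1+34\delta$. This is at least $\delta$ below both ends, so it blocks the moves to the ends too.

An open gate has level at least $10\delta$. While it is open, no other work token of the stage moves. The levels of the scripted receiver and donor are then as follows, both before and after the move.

| Move | Receiver's level | Receiver's increment | Donor's level |
|---|---|---|---|
| (a) | $\le-0.6$ | $\le\delta$ | $-0.5$ |
| (b) | $0$ | $\le h$ | $\ge2h$ |
| (c) | $0$ | $5h$ | $\ge0.39$ |
| (d) | $\le3h$ | $\le h$ | $5h$ |

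In each row, the scripted move has slack at least $h$, and its reversal has slack at most $-h$.

***Main $(e,Q)$.*** The gate's level is at most $4\delta$, and both watchers have level at least $0.5$. Moves to the watchers are therefore blocked.

Consider a move to $Q$, whose level is at least $\delta$. The gate's level is $x_{c_e}-S$. Except between parts 4 and 5 for $e$, this is at most 0 and the move is blocked. Between those parts it equals $4\delta$, and there are two cases:

- In phase $Q$, the level of $Q$ exceeds 1, so the move is blocked.
- In phase $\bar Q$, the move is part 5. The level of $Q$ plus its increment is at most $3\delta$, so the move is ready.

Now consider a move to the gate. The gate's level plus its increment is at least $S$, so the move is blocked while the preceding flag is down. While $Q$ holds this token, that flag is up only after the script has raised it in phase $Q$.

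If the flag is $F_{0,Q}$, part 1 for $e$ comes next. Otherwise, parts 4 and 5 of the preceding work token come first. Until they are done, $x_{\bar Q}=x^*-S\kappa\le x^*-2\gamma$, which blocks the move.

When part 1 is due, the gate has level 0 and $\bar Q$ has level $S+\gamma$. The other two nodes have levels above 1, so the move is ready.

***Trigger $(e,Q)$.*** The gate's level lies in $[0,S']$. The flag has positive level and increment 2, so a move to the flag is blocked.

If $\hat x_Q=0$, the level of $Q$ plus its increment is at most $-\delta$. A move to $Q$ is then ready, and a move to the gate is blocked. This settles the claims for a loose trigger.

Suppose the trigger is not loose. If the gate holds it, the stage is in phase $Q$. The level of $Q$ is then at least $1-3\delta\ge S'+\delta$, so the move to $Q$ is blocked.

If $Q$ holds it, the gate's level plus its increment is at least $4\delta$. A flag that is down has level $2\delta$ and blocks the move. The flag is up only when part 4 is due. At that time the gate's level plus its increment is $S'$, and the other two levels are at least $S'+2\delta$. The move is ready.

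***Signal $(e,Q)$ and start $(Q)$.*** The flag has level 0 and increment $S'$. The level of a watcher is at least $0.5$ for the gate, $S'-\delta$ for $\bar Q$, $S'-0.55$ for $Y$, and $S'-(1-100\delta)-h$ for an output. Each of these is at least $\delta$, so moves to watchers are blocked.

If $\hat x_Q=0$, the level of $Q$ is at most $-(1-\delta)+S'+\gamma\le-14\delta$, and its increment is at most $\delta$. A move to $Q$ is then ready, and a move to the flag is blocked. If $\hat x_Q=1$, the level of $Q$ is at least $S'-\delta$, so a move to $Q$ is blocked.

It remains to consider a move to the flag when the token is not loose. For the signal, a closed gate has level at most $0.54$ and blocks the move. If the gate is open in phase $\bar Q$, then $\hat x_Q=0$ and the move is again blocked.

Suppose the gate is open in phase $Q$. Until part 2 is complete, the witness has height at most $x^*-2\gamma$:

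- If the witness receives $e$, it lacks the increment of $e$, which is at least $q/2\ge2\gamma$.
- If the witness is $U$, it lacks the main token returned by the very last move of the next stage's phase. That token has increment $S\kappa/g\ge2\gamma$ in the present units.

The move is thus blocked until part 3 is due, and its slack is then exactly $\gamma$.

For the start token, $\hat x_Q<1$ implies $\hat x_Q\le1-1/n$. The level of $Q$ is then at most $S'+\gamma-1/n\le S'-\gamma$, which blocks the move.

If $\hat x_Q=1$, this move is next in the script and $\hat x_{\bar Q}=0$. Any loose token that $\bar Q$ does not hold lowers $x_{\bar Q}$ below $x^*$ by at least $\delta\kappa\ge2\gamma$, and so blocks the move. Once $\bar Q$ holds all of them, the slack is exactly $\gamma$. ■

## IV. Lower Bounds on the Speed of WFRA

### A. Realizing the Token System

Fix $\alpha_0>1$ and let $\alpha\ge\alpha_0$. Call a positive quantity *moderate* if it lies between $(\alpha G)^{-C}$ and $(\alpha G)^{C}$, for a constant $C$ that depends only on $\alpha_0$.

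We have $g\ge80^{1/(\alpha+1)}\ge1+1/\alpha$, so $1/\delta\le200\alpha$. Also $g^\alpha\le G$. Hence all parameters in Table I, all unscaled masses and sizes, and the numbers of nodes and tokens per stage are moderate.

In this subsection, masses, sizes, heights and offsets take their scaled values. Every offset has absolute value at most 2. A node belongs to at most two stages, so there is a moderate $Z\ge1$ such that every node $v$ of every stage $s$ satisfies

$$|a_v|+\sum_{e\text{ attached to }v}\Delta_{e,v}\le Zg^{-s}. \tag{7}$$

Put $\zeta=\gamma/(20\alpha Z^2)$. Replace each node $v$ by a group with private throughput $p_v$, and each token $e$ by a shared BS, where

$$b_v=W\mu_v^{-\frac1{\alpha-1}},\qquad p_v=b_v(1+\zeta a_v),\qquad R_{e,v}=W\zeta\,q_e\,\mu_v^{-\frac{\alpha}{\alpha-1}}\exp(-\alpha\zeta o_{e,v}). \tag{8}$$

The scale factors of stage $s$ cancel in $q_e\mu_v^{-\alpha/(\alpha-1)}$. Thus $R_{e,v}/W$ is moderate in every stage, while $p_v/W$ is $g^s$ times a moderate number. We choose a moderate $W$ so that all $R_{e,v}$ and $p_v$ are at least 1.

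**Lemma 3** *In this network, every ready move satisfies (3), and no blocked move does.*

*Proof:* Let $e$ belong to stage $s$, and let $v$ be attached to it. Let $z$ be the height of $v$, computed either with or without $e$, and let $r$ be the corresponding throughput of the group.

By (8), every token $e'$ attached to $v$ has $R_{e',v}/b_v=\zeta\Delta_{e',v}\exp(-\alpha\zeta o_{e',v})$. The exponential differs from 1 by at most $4\alpha\zeta$. So (7) gives $r=b_v(1+\zeta\tilde z)$, where

$$|\tilde z-z|\le4\alpha\zeta Zg^{-s},\qquad|\tilde z|\le2Zg^{-s}.$$

The masses cancel in $b_v/R_{e,v}^{1/\alpha}$. Therefore

$$\frac1\zeta\ln\frac{r}{R_{e,v}^{1/\alpha}}=K_e+o_{e,v}+\frac1\zeta\ln(1+\zeta\tilde z),$$

where $K_e$ does not depend on $v$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, the right side differs from $K_e+o_{e,v}+z$ by at most $8\alpha\zeta Z^2g^{-s}=0.4\gamma g^{-s}$.

Take logarithms in (3) and divide by $\zeta$. The smallest right side minus the left side then differs from the slack (4) by at most $0.8\gamma g^{-s}$. Ready and blocked moves have scaled slack of absolute value at least $\gamma g^{-s}$, so the sign is preserved. ■

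### B. The Main Theorem

The three lemmas together show that WFRA must follow the script.

**Theorem 2** *For every $\alpha_0>1$ there is a constant $C$ with the following property. Let $\alpha\ge\alpha_0$ and $G\ge80$, and let $1/\epsilon$ and $L$ be positive integers. Put $P=(\alpha G)^C$. There is a unit-weight network with*

$$N\le \frac{LP}{\epsilon},\qquad \rho\le P,\qquad M\le LP\,G^{\frac{L}{\alpha+1}},\qquad d\le P\Big(1+\epsilon\,G^{\frac L{\alpha+1}}\Big),$$

*and an initial allocation from which every execution has at least $(G/40)^L$ steps.*

*Proof:* Use the network (8) and the initial state of Section III-B. It has $L$ times a moderate number of groups and shared BSs. Each $p_v$ is at most $g^L$ times a moderate number. The counts of private BSs in Section II-C then give the four bounds.

By Lemmas 1–3, every eligible update in a legal state is a permitted move. A step therefore consists of some loose moves and at most one move of the script.

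Such a step leads to a legal state. To see this, perform the loose moves first. They change no nominal height, so they all remain permitted. The scripted move also remains permitted. The only case to check is a start move, and when one is permitted, no loose token of its stage may move.

The execution cannot end before the script does. If the next scripted move is permitted, it is ready by Lemma 2(II). Otherwise it is a start move waiting for a loose token, whose return is ready by Lemma 2(III). In both cases some BS is eligible.

Stage $s$ runs $m^s$ phases, so the last stage performs $m^L$ swaps. Each step advances the script by at most one move. There are thus at least $m^L\ge(G/40)^L$ steps. ■

An operator might hope to stop such an execution early at little cost. This need not be possible.

**Proposition 1** *In Theorem 2, we may also require that some clients have zero throughput for the first $(G/40)^L$ steps of every execution, and positive throughput when it ends.*

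*Proof:* Let $F$ be the last flag raised in phase $A$ of stage 0. It rises only after more than $m^L$ scripted moves. Since $\hat x_A=1$ forever, the proof of Lemma 2 shows that it then stays up. Let $R$ lie strictly between the two throughputs of group $F$.

Add a group $X$ with no private BS and a group $D$ with private throughput $2R$. Add a shared BS with rate $R$ to each of $X$, $D$ and $F$, initially held by $D$.

Since $r'_X=0$, condition (3) never holds for $D$ or $F$ at this BS. The rest of the network is therefore unaffected. For $X$, the condition holds exactly when $F$ is up. As $R$ is moderate, the size bounds remain valid with a larger $C$. ■

### C. Dependence on $M$, $\epsilon$, and $\alpha$

**Corollary 1** *Let $1/\epsilon$ be an integer. In each case below there are unit-weight networks, with initial allocations, on which every execution has at least $T$ steps.*

*(I) For fixed $\alpha>1$ and $\epsilon$, and all large $M$: at most $M$ BSs, $N,\rho\le e^{O(\sqrt{\ln M})}$, and*
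$$T=M^{\alpha+1}e^{-O(\sqrt{\ln M})}.$$

*(II) For fixed $\alpha>1$, $\epsilon$ and $\eta>0$, and all large $M$: at most $M$ BSs, $N=O(\ln M)$, $\rho=O(1)$, and $T=M^{\alpha+1-\eta}$.*

*(III) For fixed $\alpha>1$ and $\epsilon\to0$: $N\le\epsilon^{-1-o(1)}$, $\ d,\rho\le\epsilon^{-o(1)}$, and $T=\epsilon^{-(\alpha+1)+o(1)}$.*

*(IV) For fixed $\epsilon$ and all $\alpha\ge2$: $N,M,\rho\le\alpha^{O(1)}$ and $T=2^\alpha$.*

*Proof:* We apply Theorem 2 with four choices of $G$ and $L$.

**Case (I).** Take $L=\lceil\sqrt{\ln M}\rceil$, and choose $G$ so that $L(\alpha G)^CG^{L/(\alpha+1)}=M$. Then $\ln G=\Theta(\sqrt{\ln M})$ and $L\ln(G/40)=(\alpha+1)\ln M-O(\sqrt{\ln M})$.

**Case (II).** Fix $G\ge80$ with $(\alpha+1)\ln40/\ln G<\eta$. Take the largest $L$ with $LP\,G^{L/(\alpha+1)}\le M$. Then $L=(1-o(1))(\alpha+1)\ln M/\ln G$, so $(G/40)^L\ge M^{\alpha+1-\eta}$ for large $M$.

**Case (III).** Take $L=\lceil\sqrt{\ln(1/\epsilon)}\rceil$ and $G=\epsilon^{-(\alpha+1)/L}$. Then $\epsilon\,G^{L/(\alpha+1)}=1$, and $L$, $P$ and $40^L$ are all $\epsilon^{-o(1)}$.

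**Case (IV).** Take $\alpha_0=2$, $G=80$ and $L=\lceil\alpha\rceil$. Then $G^{L/(\alpha+1)}\le80$ and $(G/40)^L\ge2^\alpha$. ■

For fixed $\alpha$ and $\epsilon$, Theorem 1 bounds every sequential execution by $M^{\alpha+1+o(1)}$ steps whenever $N,\rho=M^{o(1)}$. Part (I) matches this bound. Part (IV) rules out any bound that is polynomial jointly in $N$, $M$, $\rho$, $1/\epsilon$ and $\alpha$.

## V. Conclusion

For $\alpha>1$ and integer $1/\epsilon$, the exponent $\alpha+1$ of $M$ in the convergence bound for discretized WFRA cannot be lowered by a sharper analysis or a better update order. When $\alpha$ grows, the algorithm can be forced to take exponentially many steps on networks of polynomial size.

These are worst-case results. The networks are tuned to $\epsilon$, start from a chosen allocation, and connect clients to far more BSs than current devices use, so they do not conflict with the simulations of [1].

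The discretization policy is what makes the slow order unavoidable. Without it, our sequential executions are still valid sequences of exact water filling updates, each handing over the entire airtime of a BS, but other orders become available. Our results also leave open the exact dependence on $N$ and $\rho$.

## References

[1] E. Aryafar and A. Keshavarz-Haddad, "Distributed alpha-fair throughput aggregation in multi-RAT wireless networks," in *Proceedings of WiOpt*, 2020.

[2] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, 2000.

[3] S. Singh, M. Geraseminko, S.-P. Yeh, N. Himayat, and S. Talwar, "Proportional fair traffic splitting and aggregation in heterogeneous wireless networks," arXiv:1508.05542.

[4] E. Aryafar, A. Keshavarz-Haddad, and C. Joe-Wong, "Proportional fair RAT aggregation in HetNets," in *Proceedings of ITC 31*, 2019, arXiv:1906.00284.

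[5] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for α-fair packing problems," arXiv:1502.03372.

[6] B. Monien and T. Tscheuschner, "On the power of nodes of degree four in the local max-cut problem," in *Proceedings of CIAC*, 2010.

[7] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594.

[8] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207.
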